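\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cB}{\mathcal B}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Gradient descent with return steps for nonsmooth convex and semialgebraic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient method with an exact, proximal or Armijo line search can stall at a non-optimal point of a nonsmooth convex function, even when the function is differentiable at every iterate. Convergent descent methods usually avoid this by changing the search direction. We show that it is enough to change the line search. The directional proximal point method minimizes a quadratically regularized function along a ray. We move instead to a point where that function returns to its initial value. The resulting descent method uses one gradient and finitely many function values per iteration, and stores no past gradients. For a function on $\R^n$ that is bounded below, we prove the following for all but countably many initial trial step-sizes and almost every starting point. If the function is convex and has a minimizer, the iterates converge to a minimizer. If it is locally Lipschitz and semialgebraic, and possibly non-convex, the iterates either tend to infinity or converge to a single Clarke critical point. The paths can have infinite length, so the usual {\L}ojasiewicz argument does not apply. We replace it by a diameter inequality for bounded sub-gradient sequences of such functions that holds for arbitrary step-sizes. For nonsmooth functions the guarantees are asymptotic, and do not bound the number of iterations.
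\end{abstract}

\section{Introduction}

The proximal point method (PPM) decreases the objective at every update and converges on convex functions with a minimizer, whether or not they are differentiable. Each update, however, is an optimization problem in $\R^n$. Hwang and Yueh \cite{HY} proposed to restrict this problem to a ray. Given a unit direction $\bar\bp$ at $\bx$ and $t>0$, their directional proximal point method (Direction PPM) moves to $\bx+w\bar\bp$, where $w\ge0$ minimizes
\begin{align}\label{phi}
\varphi_t(w)=f(\bx+w\bar\bp)+\frac{w^2}{2t}.
\end{align}
They sought a method that takes its direction from a sub-gradient at the current iterate, solves only a scalar problem, always descends, and converges to a single critical point.

For non-differentiable functions, their convergence theorem assumes that the directions are sub-gradient-related. Since the steps of Direction PPM tend to zero, this amounts to assuming that every cluster point is critical. The assumption can fail for negative gradients (Proposition \ref{fail}). The cause is the jamming exhibited by Wolfe \cite{Wolfe}: the iterates zig-zag with shrinking steps toward a point that is not critical. Jamming is the standard motivation for bundle and gradient sampling methods, which build a direction from several sub-gradients. This leaves a basic question. Can any line search make the plain gradient method a convergent descent method for nonsmooth functions?

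We answer this question affirmatively for convex and for semialgebraic functions, in the sense stated below. Rather than minimizing (\ref{phi}), we take $w>0$ with $\varphi_t(w)=\varphi_t(0)$. Allowing $t$ to vary in a compact interval gives the test
\begin{align}\label{test}
a\,w^2\ \le\ f(\bx)-f(\bx+w\bar\bp)\ \le\ b\,w^2 ,
\end{align}
where $0<a<b$ are fixed. We call such a step a \emph{return step}. For steps of this kind along negative sub-gradients of a locally Lipschitz function on $\R^n$, we prove three statements.
\begin{itemize}
\item If $f$ is semismooth, every cluster point is Clarke critical (Proposition \ref{nojam}).
\item If $f$ is convex and has a minimizer, the entire sequence converges to a minimizer (Theorem \ref{convex}).
\item If $f$ is semialgebraic, or more generally definable on balls in a polynomially bounded o-minimal structure, the entire sequence converges to a Clarke critical point unless it tends to infinity (Theorem \ref{tame}). No convexity or Clarke regularity is assumed.
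\end{itemize}
In the last two cases, if $f$ is bounded below, bisection finds the steps and generic initial data keep all iterates at points of differentiability. This gives a deterministic algorithm that uses only ordinary gradients (Theorem \ref{main}).

The proofs rest on two observations. First, a sub-gradient method on a semismooth function can jam only if its remaining decrease is at least proportional to its remaining path length. The Armijo condition enforces a decrease of this order, whereas the right inequality in (\ref{test}) forbids it. Second, a bounded sub-gradient sequence of a semialgebraic function cannot travel far near one level set unless the sum of its squared step lengths is large. Theorem \ref{diam} quantifies this for arbitrary step-sizes and is our main technical result.

Section \ref{related} reviews earlier methods. Section \ref{updates} defines the update and shows that it can be carried out. Section \ref{analysis} contains the convergence results. Section \ref{examples} gives examples, and Section \ref{conclusions} concludes. The two longer proofs are in the appendices.

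\medskip
\noindent{\bf Notation:}\\
$\bullet$ Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $B(\bx,r)$ is a closed ball.\\
$\bullet$ $f:\R^n\to\R$ is always locally Lipschitz, and $\partial f$ is its Clarke sub-differential \cite{Clarke}. This map is locally bounded, with closed graph and non-empty convex values. For convex $f$ it is the usual sub-differential.\\
$\bullet$ A point $\bx$ is critical if $0\in\partial f(\bx)$.

\section{Related works}\label{related}

We compare return steps with other ways of choosing steps and directions in first-order methods.

\subsection{Differentiable functions}

Iusem and Svaiter \cite{IS} studied the gradient method with a regularized line search and proved convergence of its iterates for differentiable convex functions. For analytic and semialgebraic functions, convergence of descent sequences is usually derived from the {\L}ojasiewicz inequality \cite{AMA,ABS}. That argument shows that the path has finite length. Return steps give paths of infinite length already for $f(x)=|x|$.

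The test (\ref{test}) is not new. Acceptance rules that are quadratic in the step length were introduced by De Leone, Gaudioso and Grippo \cite{DGG} for derivative-free line searches on smooth functions. The equation $\varphi_t(w)=\varphi_t(0)$ is also the scalar equation of the Itoh--Abe discrete gradient method \cite{REQS}. Equality versions of Armijo-type conditions were recently used to obtain large steps \cite{Flatland}. Our contribution is the behavior of (\ref{test}) along sub-gradients of nonsmooth functions.

\subsection{Non-differentiable functions}

The failure of exact line search is classical \cite{Wolfe,HUL}. Asl and Overton \cite{AO} proved that the gradient method with an Armijo--Wolfe search fails on simple piecewise linear convex functions, and Xie \cite{Xie} recently gave convex counterexamples for BFGS. Bundle methods \cite{HUL}, gradient sampling \cite{BLO} and methods of Goldstein type \cite{Goldstein,ZLJSJ} avoid jamming by combining sub-gradients from several points. Riis et al.\ \cite{REQS} use the discrete gradient equation along random or suitably dense directions and prove that cluster points are Clarke critical. Our method has only one available direction at each iterate.

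The sub-gradient method with prescribed vanishing step-sizes also uses one sub-gradient per update, but it does not descend. For definable functions and standard step-sizes, the cluster points of its bounded sequences are critical \cite{DDKL}. The closest result on the entire sequence is that of Lai and Song \cite{LS}. For the polynomially bounded structures used here, they bound the diameter of a sub-gradient sequence by projecting it onto strata, and deduce convergence of bounded sequences for step-sizes of order $1/k$. A line search gives no such control of the step-sizes. In Theorem \ref{diam}, they are arbitrary, and the discretization error is the sum of squared step lengths, up to a logarithmic factor. This is the quantity that (\ref{test}) controls.

\section{Characterization of updates with return steps}\label{updates}

\begin{defn}
A sub-gradient sequence is a finite or infinite sequence with
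\begin{align}\label{update}
\bx^{k+1}=\bx^k-h_k\bg^k,\qquad h_k>0,\qquad 0\ne\bg^k\in\partial f(\bx^k).
\end{align}
We write $w_k=\|\bx^{k+1}-\bx^k\|$ and $T_k=\sum_{j<k}h_j$. A return sequence is an infinite sub-gradient sequence such that, for all $k$,
\begin{align}
f(\bx^k)-f(\bx^{k+1})&\ge a\,w_k^2,\label{lower}\\
f(\bx^k)-f(\bx^{k+1})&\le b\,w_k^2.\label{upper}
\end{align}
\end{defn}

\subsection{Scalar search}

For a point $\bx$ and a vector $\bg\ne0$, let
\begin{align*}
R(h)=\frac{f(\bx)-f(\bx-h\bg)}{h^2\|\bg\|^2},\qquad h>0.
\end{align*}
We look for $h$ with $a\le R(h)\le b$. Fix a trial step-size $\tau>0$, and start from $h_-=0$, $h_+=\infty$ and $h=\tau$. If $R(h)>b$, set $h_-=h$. If $R(h)<a$, set $h_+=h$. Otherwise accept $h$. After a rejection, the next trial is $2h_-$ if $h_+=\infty$, and $(h_-+h_+)/2$ if not.

\begin{lem}\label{search}
Suppose that $f$ is bounded below and has a negative directional derivative at $\bx$ along $-\bg$. Then the search accepts a rational multiple of $\tau$ after finitely many trials.
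\end{lem}
\begin{proof}
The function $R$ is continuous, $R(h)\to\infty$ as $h\downarrow0$, and $\limsup_{h\to\infty}R(h)\le0$. If the search never stops, the last property makes $h_+$ finite, and then $h_-$ and $h_+$ have a common limit $h^*$. Since $R(h_+)<a$, we have $h^*>0$. Continuity gives $b\le R(h^*)\le a$, which is impossible.
\end{proof}

\subsection{Descent directions}

The \emph{return method} repeats the following update. If $\nabla f(\bx^k)=0$, stop. Otherwise run the scalar search with $\bg=\nabla f(\bx^k)$ and apply (\ref{update}). A non-zero gradient always gives a descent direction, so it remains to check that the gradient exists. The argument is of the kind used for constant step-sizes in \cite{BHS}.

We say that $f$ is \emph{twice differentiable almost everywhere} if it is differentiable on a set $O$ of full measure and, for each $\bx\in O$, there is a matrix $A(\bx)$, measurable in $\bx$, with
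\[
\nabla f(\by)=\nabla f(\bx)+A(\bx)(\by-\bx)+o(\|\by-\bx\|)\quad\text{as }\by\to\bx\text{ in }O.
\]
Convex functions have this property \cite[Theorem 13.51]{RW}. So do functions that are $C^2$ on an open set of full measure.

\begin{lem}\label{generic}
Suppose that $f$ is bounded below and twice differentiable almost everywhere. For every $\tau>0$ outside a countable set and almost every $\bx^0$, the function $f$ is differentiable at all iterates of the return method.
\end{lem}
\begin{proof}
Let $Z_h=\{\bx\in O:\det(I-hA(\bx))=0\}$. Each point lies in at most $n$ of these sets, so only countably many of them have positive measure. Take $\tau$ such that $Z_h$ is null for every $h$ in the countable set $\mathcal H$ of positive rational multiples of $\tau$.

For $h\in\mathcal H$, define $\Phi_h(\bx)=\bx-h\nabla f(\bx)$ on $O$. For each $\bx\in O\setminus Z_h$, there is an integer $i$ such that $\|\Phi_h(\by)-\Phi_h(\bx)\|\ge\|\by-\bx\|/i$ for all $\by\in O\cap B(\bx,1/i)$. Hence $O\setminus Z_h$ is a countable union of sets on which $\Phi_h$ has a Lipschitz inverse. It follows that preimages of null sets under $\Phi_h$ are null.

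Put $N_0=\R^n\setminus O$ and $N_{i+1}=N_i\cup\bigcup_{h\in\mathcal H}\Phi_h^{-1}(N_i)$. The union of the $N_i$ is null. Its complement lies in $O$ and is invariant under every $\Phi_h$ with $h\in\mathcal H$. Lemma \ref{search} completes the proof.
\end{proof}

\section{Convergence analysis}\label{analysis}

We first identify the cluster points of return sequences, and then show that there is at most one. All assumptions concern the function.

\subsection{Assumption of semismoothness}

\begin{defn}
The function $f$ is semismooth if, for every $\bx$,
\begin{align}\label{ss}
\sup_{\bg\in\partial f(\by)}\big|\bg^\top(\by-\bx)-f(\by)+f(\bx)\big|=o(\|\by-\bx\|)\quad\text{as }\by\to\bx.
\end{align}
\end{defn}

The notion goes back to Mifflin \cite{Mifflin}. Convex functions satisfy (\ref{ss}). Indeed, $\bg^\top(\by-\bx)$ lies between $f(\by)-f(\bx)$ and $f(2\by-\bx)-f(\by)$, and both equal $f'(\bx;\by-\bx)+o(\|\by-\bx\|)$.

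\begin{prop}\label{nojam}
Let $f$ be semismooth, and let $\bar\bx$ be a cluster point of an infinite sub-gradient sequence that satisfies (\ref{lower}). Put $\sigma=\operatorname{dist}(0,\partial f(\bar\bx))$.\\
(i) If $\sigma>0$, then $\bx^k\to\bar\bx$, $\sum_kh_k<\infty$, and
\begin{align}\label{firstorder}
\liminf_{k\to\infty}\frac{f(\bx^k)-f(\bar\bx)}{\sum_{j\ge k}h_j}\ge\frac{\sigma^2}{2}.
\end{align}
(ii) If (\ref{upper}) also holds, then $\bar\bx$ is critical.
\end{prop}
\begin{proof}
Let $\Delta_k=f(\bx^k)-f(\bar\bx)$ and $r_k=\|\bx^k-\bar\bx\|$. By (\ref{lower}), $\Delta_k\downarrow0$ and $\sum_{j\ge k}w_j^2\le\Delta_k/a$. We use the identity
\begin{align}\label{identity}
r_{j+1}^2-r_j^2=w_j^2-2h_j(\bg^j)^\top(\bx^j-\bar\bx).
\end{align}

(i) Let $G$ bound the sub-gradients near $\bar\bx$, and let $\be$ be the unit vector along the shortest element of $\partial f(\bar\bx)$. Fix $0<\varepsilon<\sigma/10$. Choose $\rho>0$ such that all $\by\in B(\bar\bx,\rho)$ and $\bg\in\partial f(\by)$ satisfy
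\begin{align}\label{local}
\|\bg\|\le G,\qquad \be^\top\bg\ge\sigma-\varepsilon,\qquad
|\bg^\top(\by-\bar\bx)-f(\by)+f(\bar\bx)|\le\varepsilon\|\by-\bar\bx\|.
\end{align}
Take $p$ with $r_p^2+\Delta_p/a\le\rho^2/4$. Suppose that $m>p$ is the first later index with $r_m>\rho$. Then
\[
(\sigma-\varepsilon)\sum_{j=p}^{m-1}h_j\le\|\bx^m-\bx^p\|\le r_p+\rho+w_{m-1}\le2\rho.
\]
Summing (\ref{identity}) and using $\Delta_j\ge0$ gives $r_m^2\le\rho^2/4+4\varepsilon\rho^2/(\sigma-\varepsilon)<\rho^2$, a contradiction. Thus the sequence stays in the ball. The first two bounds in (\ref{local}) now give $\sum h_j<\infty$ and $\sum w_j<\infty$, so $\bx^k\to\bar\bx$.

Let $H_k=\sum_{j\ge k}h_j$. For $j\ge k\ge p$, we have $(\sigma-\varepsilon)H_k\le r_k$ and $r_j\le GH_k$. Summing (\ref{identity}) over $j\ge k$ yields
\[
(\sigma-\varepsilon)^2H_k^2\le r_k^2\le2\sum_{j\ge k}h_j(\Delta_j+\varepsilon r_j)\le2H_k\Delta_k+2\varepsilon GH_k^2.
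\]
Divide by $2H_k^2$, let $k\to\infty$, and then let $\varepsilon\downarrow0$.

(ii) If $\sigma>0$, then (i) applies. For large $k$, (\ref{upper}) gives $\Delta_k\le b\sum_{j\ge k}w_j^2\le bG^2H_k^2$. Hence $\Delta_k/H_k\to0$, contradicting (\ref{firstorder}).
\end{proof}

For convex functions, the standard quasi-Fej\'er argument now gives convergence of the entire sequence.

\begin{thm}\label{convex}
Let $f:\R^n\to\R$ be convex. Every return sequence satisfies $f(\bx^k)\to\inf f$. If $f$ has a minimizer, the sequence converges to a minimizer.
\end{thm}
\begin{proof}
For $\bz\in\R^n$, let $V_k(\bz)=\|\bx^k-\bz\|^2+(f(\bx^k)-f(\bz))/a$. The sub-gradient inequality and (\ref{lower}) give
\begin{align}\label{fejer}
V_{k+1}(\bz)\le V_k(\bz)-2h_k\big(f(\bx^k)-f(\bz)\big).
\end{align}
If no $\bz$ satisfies $f(\bz)\le\lim f(\bx^k)$, then this limit is the infimum and is not attained. Otherwise (\ref{fejer}) shows that the sequence is bounded. By Proposition \ref{nojam}, it has a cluster point $\bar\bx$ that is a minimizer. The sequence $V_k(\bar\bx)$ is non-increasing and tends to zero along a subsequence, so $\bx^k\to\bar\bx$.
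\end{proof}

\subsection{Assumption of tameness}

Without convexity, (\ref{fejer}) is unavailable. Fix a polynomially bounded o-minimal structure on the real field \cite{vdDM}, and call its sets and maps \emph{definable}. The reader may take ``definable'' to mean ``semialgebraic''.

\begin{defn}
In this paper, $f$ is tame if it is locally Lipschitz and its restriction to every ball is definable.
\end{defn}

With the globally subanalytic structure, this class includes all finite compositions of real analytic functions, maxima and minima. In particular, it includes the training objectives of ReLU networks with analytic losses. We use the following known facts. For the first three, see \cite{vdDM}.
\begin{itemize}
\item[(T1)] Sets described by first-order formulas in definable data are definable. This includes the graph of $\partial f$ over a ball. A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^2$ and monotone. In a definable family, the numbers of pieces are uniformly bounded.
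\item[(T2)] One can choose an element definably from each member of a definable family of non-empty sets.
\item[(T3)] The exponential function on $\R$ is not definable. If $\phi$ is definable and $\phi(r)\to0$ as $r\downarrow0$, then $|\phi(r)|\le r^\nu$ for some $\nu>0$ and all small $r$.
\item[(T4)] If $f$ is tame and $\by(\cdot)$ is a $C^1$ curve, then for almost every $s$ we have $(f\circ\by)'(s)=\bg^\top\by'(s)$ for all $\bg\in\partial f(\by(s))$ \cite[Theorem 5.8]{DDKL}.
\item[(T5)] A tame function is semismooth \cite{BDL}, and is $C^2$ on an open set of full measure \cite{vdDM}.
\end{itemize}

The following inequality takes the place of (\ref{fejer}). It assumes neither descent nor any condition on the step-sizes.

\begin{thm}\label{diam}
Let $f$ be tame and let $\cB$ be a closed ball. There is a constant $C$, depending only on $f$ and $\cB$, with the following property. Let $\bx^0,\dots,\bx^m\in\cB$ be a sub-gradient sequence of length $\ell=\sum_{k<m}w_k$. If $c\in\R$ and $W>0$ satisfy
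\[
\sum_{k<m}\big(w_k^2+h_k|f(\bx^k)-c|\big)\le W,
\]
then
\begin{align}\label{diamineq}
\max_{i,j}\|\bx^i-\bx^j\|\le C\sqrt W\,\log^n\!\Big(2+\frac{\ell^2}{W}\Big).
\end{align}
\end{thm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The length enters (\ref{diamineq}) only through a logarithm. This is what allows us to treat paths of infinite length.

\begin{thm}\label{tame}
Let $f$ be tame, and let $\bar\bx$ be a cluster point of an infinite sub-gradient sequence that satisfies (\ref{lower}). Put $\Delta_k=f(\bx^k)-f(\bar\bx)$.\\
(i) The entire sequence converges to $\bar\bx$. Moreover, there are $C>0$ and $\beta\in(0,1)$ such that, for all $k$,
\begin{align}\label{tamerate}
\|\bx^k-\bar\bx\|\le C\Delta_k^{(1-\beta)/2},\qquad T_k\le C\Delta_k^{-\beta}.
\end{align}
(ii) If (\ref{upper}) also holds, then $\bar\bx$ is critical.
\end{thm}
\begin{proof}
See Appendix \ref{appB} for (i). Part (ii) follows from (T5) and Proposition \ref{nojam}.
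\end{proof}

Combining Lemmas \ref{search} and \ref{generic} with Theorems \ref{convex} and \ref{tame} gives our result on the algorithm.

\begin{thm}\label{main}
Let $f:\R^n\to\R$ be bounded below, and either convex or tame. Fix $0<a<b$. For every $\tau>0$ outside a countable set and almost every $\bx^0$, the return method is well defined. Each update uses one gradient and finitely many function values, and strictly decreases $f$. Unless the method stops at a point with zero gradient, the following hold.\\
(i) If $f$ is convex, then $f(\bx^k)\to\inf f$, and $\bx^k$ converges to a minimizer whenever one exists.\\
(ii) If $f$ is tame, then either $\|\bx^k\|\to\infty$ or $\bx^k$ converges to a single critical point. The latter holds whenever $\{\bx:f(\bx)\le f(\bx^0)\}$ is bounded.
\end{thm}

\subsection{Rate of convergence to sub-optimal solutions}

As for PPM, the rates are naturally expressed through the cumulative step-size $T_k$.

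\begin{lem}\label{rate}
Let $\{\bx^k\}$ be a return sequence and let $k\ge1$.\\
(i) If $f$ is convex with a minimizer $\bx^*$ and optimal value $f^*$, then
\[
f(\bx^k)-f^*\le\frac{\|\bx^0-\bx^*\|^2+(f(\bx^0)-f^*)/a}{2T_k}.
\]
(ii) If $f$ is tame and $\bx^k\to\bar\bx$, then $f(\bx^k)-f(\bar\bx)\le CT_k^{-1-\eta}$ for some $C,\eta>0$.\\
(iii) If $f$ has an $L$-Lipschitz gradient, then $T_k\ge k/(b+L/2)$.
\end{lem}
\begin{proof}
For (i), sum (\ref{fejer}) and use the monotonicity of $f(\bx^k)$. Part (ii) restates the second bound in (\ref{tamerate}). For (iii), the descent lemma and (\ref{upper}) give $h_k-Lh_k^2/2\le bh_k^2$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Failure of proximal and Armijo steps}

Theorem \ref{main} becomes false if return steps are replaced by proximal or Armijo steps. Part (i) below adapts the example of Wolfe \cite{Wolfe}, and part (ii) adapts that of Asl and Overton \cite{AO}. We write $\bx^k=(u_k,v_k)$.

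\begin{prop}\label{fail}
(i) There is a coercive, convex, semialgebraic function on $\R^2$ with the following property. For every $t>0$, there is a non-empty open set of starting points from which Direction PPM, with negative gradient directions and any parameters $t_k\ge t$, visits only points of differentiability and satisfies $f(\bx^k)\ge\min f+1/4$ for all $k$.\\
(ii) Let $0<\kappa<1$ and $f(u,v)=(4/\kappa)|u|+|v|$. Consider a sub-gradient sequence through points of differentiability with $f(\bx^0)<2v_0$ and $f(\bx^k)-f(\bx^{k+1})\ge\kappa w_k$ for all $k$. Then $v_k>v_0/2$ for all $k$. In particular, this applies under the Armijo condition with constant $\kappa$.
\end{prop}
\begin{proof}
(i) Let $N(u,v)=\sqrt{u^2+2v^2}$ and $S=\{(p,q):p^2+q^2/2\le1,\ p\ge1/4\}$. Define
\[
f(\bx)=\max\Big\{\max_{\bg\in S}\bg^\top\bx,\ \|\bx\|-2\Big\}.
\]
Then $f(-1,0)=-1/4$, while $f=N>0$ on the open set $V=\{\bx:0<\|\bx\|<2,\ \partial_uN(\bx)>1/4\}$.

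First run Direction PPM on $N$. The gradient $\nabla N=(u,2v)/N$ has norm at least one. Let $\vartheta_k$ be its polar angle at $\bx^k$. Start with $N(\bx^0)<\min\{1,t/24\}$ and $|\vartheta_0-\pi/4|<\pi/24$. We show by induction that $\pi/6<|\vartheta_k|<\pi/3$.

Along the search ray, $(u,2v)$ becomes $((1-\eta)u,2(1-2\eta)v)$ with $\eta>0$. The determinant of these two vectors is $-2\eta uv$. Thus the ray misses the origin, and the gradient turns in the direction opposite to the sign of $\vartheta_k$. Optimality in (\ref{phi}) gives $-\bar\bp_k^\top\nabla N(\bx^{k+1})=w_k/t_k$. Therefore
\[
\vartheta_{k+1}=\vartheta_k-\operatorname{sign}(\vartheta_k)\Big(\frac\pi2-\varepsilon_k\Big),\qquad
0<\varepsilon_k<\frac\pi2,\qquad \varepsilon_k\le\frac{\pi w_k}{2t}.
\]
In particular, $|\vartheta_{k+1}|<\pi/2$ and $u_{k+1}>0$. Since $u_j-u_{j+1}=w_j\cos\vartheta_j\ge w_j/2$, we get $\sum_{j\le k}w_j\le2u_0<t/12$. Hence $\sum_{j\le k}\varepsilon_j<\pi/24$ and
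\[
\big||\vartheta_{k+1}|-\pi/4\big|\le|\vartheta_0-\pi/4|+\sum_{j\le k}\varepsilon_j<\pi/12.
\]
This completes the induction. As $\|\bx^k\|\le N(\bx^k)<1$, all iterates lie in $V$. The scalar problems are convex and $f=N$ near each iterate, so Direction PPM on $f$ generates the same sequence.

(ii) While $v_k>0$, we have $v_k-v_{k+1}=h_k\le\kappa w_k/4\le(f(\bx^k)-f(\bx^{k+1}))/4$. By induction, $v_k\ge v_0-f(\bx^0)/4>v_0/2$. The Armijo condition requires a decrease of at least $\kappa w_k\|\bg^k\|\ge\kappa w_k$.
\end{proof}

\subsection{Path length and number of iterations}

Let $f(x)=|x|$. A return sequence has $x^k\ne0$ and $w_k<2|x^k|$, so (\ref{upper}) gives $|x^{k+1}|\ge(1-2bw_k)|x^k|$. Since $x^k\to0$ by Theorem \ref{convex}, we must have $\sum w_k=\infty$. Thus Theorem \ref{tame} cannot be proved by bounding the length.

Next take the test function $f(u,v)=2|u|+|v|$ of \cite{HY}. At a point with $u\ne0$ and $v>0$, a gradient step of size $h$ changes $f$ by at least $3h-4|u|$. Descent therefore forces $h\le\frac43|u|$, and $|u|$ grows by a factor of at most $5/3$. Starting at $(\eta,1)$ with $\eta>0$ and staying at points of differentiability, one needs at least $\log_{5/3}(1/(4\eta))$ steps to halve $v$. Hence the iteration count of such a method cannot be bounded by the Lipschitz constant, the initial distance and the accuracy alone.

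\section{Conclusions}\label{conclusions}

The gradient at the current iterate and a scalar search suffice for both descent and convergence on nonsmooth functions. For generic initial data, the return method converges to a minimizer of a convex function that has one, and to a single Clarke critical point of a tame function with bounded sub-level sets. The only change to Direction PPM is the point selected on the ray. The analysis assumes exact arithmetic and makes no claim about practical speed. In the non-convex case, the limit need not be a local minimizer. We leave open whether randomizing the scalar search gives iteration bounds for structured classes such as piecewise linear functions.

\appendix

\section{Proof of Theorem \ref{diam}}\label{appA}

For $c\in\R$ and $\by\in\cB$, define the closed, convex, symmetric set
\[
F_c(\by)=\{\bu\in\R^n:\ |\bg^\top\bu|\le|f(\by)-c|\ \text{ for all }\bg\in\partial f(\by)\}.
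\]
Call a vector field $\bv:\cB\to\R^n$ \emph{$c$-admissible} if it is $1$-Lipschitz and $\bv(\by)\in F_c(\by)$ for all $\by$. Near the level $c$, sub-gradient steps are almost orthogonal to such a field. We first show that there are many admissible fields, and then sum them along the sequence.

These fields play the role of the stratified Lipschitz fields of Mostowski and Parusi\'nski \cite{Mostowski,Parusinski,NV}. Bounds on logarithmic derivatives like Lemma \ref{logder} are also central to that theory. We need uniformity in $c$, and obtain it directly from the following finiteness principle.

\begin{thm}[Fefferman and Shvartsman \cite{FS}]\label{FS}
There is $\gamma=\gamma(n)\ge1$ with the following property. Let $F$ assign a non-empty compact convex subset of $\R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^{n+1}$ points has a $1$-Lipschitz selection, then $F$ has a $\gamma$-Lipschitz selection.
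\end{thm}

\begin{lem}\label{logder}
Let $\{\phi_\lambda\}$ be a definable family of real functions on subsets of $\R$. There is $C$ such that, for all $\lambda$ and $\rho>0$, the set where $\phi_\lambda'$ exists and $\rho|\phi_\lambda'|>|\phi_\lambda|$ has measure at most $C\rho$.
\end{lem}
\begin{proof}
On this set, $q=\phi_\lambda/\phi_\lambda'$ satisfies $|q|<\rho$. Let $0<\eta<1$. By (T1), the set is, up to finitely many points, a union of at most $C_0$ open intervals with the following properties. On each interval, $\phi_\lambda$ is $C^2$, $q\ne0$, and either $|q'|>\eta$ throughout or $|q'|\le\eta$ throughout. The number $C_0$ does not depend on $\lambda$, $\rho$ or $\eta$. An interval of the first kind has length at most $2\rho/\eta$.

Suppose that the lemma is false. Then for every $\eta$ there are $\lambda$, $\rho$ and $s$ such that $(s-\rho/\eta,s+\rho/\eta)$ has the properties of an interval of the second kind. By (T2), choose them definably in $\eta$, and put
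\[
\Psi_\eta(u)=\frac{\phi_\lambda(s+q(s)u)}{\phi_\lambda(s)},\qquad |u|<1/\eta.
\]
We have $\Psi_\eta(0)=1$ and
\[
\frac{\Psi_\eta'(u)}{\Psi_\eta(u)}=\frac{q(s)}{q(s+q(s)u)},\qquad
\Big|\frac{q(s+q(s)u)}{q(s)}-1\Big|\le\eta|u|.
\]
Thus $\Psi_\eta(u)\to e^u$ for every $u\in\R$ as $\eta\downarrow0$. This limit is definable, contradicting (T3).
\end{proof}

\begin{lem}\label{fields}
There is $M\ge1$, depending only on $f$ and $\cB$, with the following property. For every $c\in\R$, $\bz\in\cB$, $D>0$ and unit vector $\be$, there is an open interval $I\subset(0,D)$ of length $D/M$ such that each $\bx\in\cB\cap B(\bz,D)$ with $\be^\top(\bx-\bz)\in I$ admits a $c$-admissible field $\bv$ with
\begin{align}\label{good}
\be^\top\bv(\bx)\ge D/M,\qquad \|\bv(\bx)\|\le D.
\end{align}
\end{lem}
\begin{proof}
Let $N=2^{n+1}$ and let $\rho>0$ be a further parameter. Call a tuple $(\by_0,\dots,\by_N)\in\cB^{N+1}$ with $\|\by_0-\bz\|\le D$ an \emph{obstruction} if there are no vectors $\bu_0,\dots,\bu_N$ with
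\begin{align}\label{system}
\bu_i\in F_c(\by_i),\qquad \|\bu_i-\bu_j\|\le\|\by_i-\by_j\|,\qquad \be^\top\bu_0=\rho,\qquad\|\bu_0\|\le D
\end{align}
for all $i,j$. Let $\Sigma$ be the set of $s\in(0,D)$ for which some obstruction has $\be^\top(\by_0-\bz)=s$. By (T2), choose such an obstruction $(\by_i(s))_i$ definably in $s$ and in the parameters $(c,\bz,D,\be,\rho)$. The constants below do not depend on these parameters.

We test (\ref{system}) with $\bu_i=\rho\,\by_i'(s)$. These vectors exist, and satisfy $\be^\top\bu_0=\rho$, for almost every $s\in\Sigma$. Apply Lemma \ref{logder} to the functions $f(\by_i(s))-c$ and to the coordinates of $\by_i(s)-\by_j(s)$. Together with (T4), it shows that the first two conditions in (\ref{system}) hold outside a set of measure $C\rho$.

Each coordinate of $\by_0$ has boundedly many monotone pieces and ranges in an interval of length $2D$. Hence $\int_\Sigma\|\by_0'\|\le CD$. By Markov's inequality, the last condition in (\ref{system}) also holds outside a set of measure $C\rho$. But (\ref{system}) has no solution for any $s\in\Sigma$. Therefore $\Sigma$ has measure at most $C_1\rho$ for some $C_1\ge1$.

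Now take $\rho=D/(2C_1)$. By (T1), $\Sigma$ has at most $C_2$ components. So $(0,D)\setminus\Sigma$ contains an open interval $I$ of length $D/M$, where $M=\max\{2C_2+2,\,2C_1\gamma\}$.

Let $\bx$ be as in the statement. Define
\[
F(\bx)=\{\bu\in F_c(\bx):\be^\top\bu=\rho,\ \|\bu\|\le D\},
\]
and $F(\by)=F_c(\by)\cap B(0,D+\operatorname{diam}\cB)$ for the other points of $\cB$. No tuple with $\by_0=\bx$ is an obstruction. Hence these compact convex sets are non-empty and satisfy the hypothesis of Theorem \ref{FS}. Dividing the resulting selection by $\gamma$ gives a $c$-admissible field that satisfies (\ref{good}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{diam}]
We may assume $\ell>0$. Put $\mu=W/\ell$. For a segment of indices $[p,q]\subset[0,m]$, let $D[p,q]$ be the diameter of $\{\bx^p,\dots,\bx^q\}$, and let
\[
\omega[p,q]=\sum_{k=p}^{q-1}\big(w_k^2+h_k|f(\bx^k)-c|+\mu w_k\big).
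\]
Then $\omega[0,m]\le2W$. Let $J$ be the least positive integer with $2W\le2^J\mu^2$, so that $J\le C\log(2+\ell^2/W)$. Put $\Lambda=30MJ$.

For $\bx\in\cB$, define a seminorm, which may take the value $+\infty$, by
\[
|\bu|_{\bx}=\sup\{\bv(\bx)^\top\bu:\ \bv\text{ is $c$-admissible}\}.
\]
Admissible fields are $1$-Lipschitz, so
\begin{align}\label{seminorm}
|\bu|_{\bx}\le|\bu|_{\by}+\|\bx-\by\|\,\|\bu\|.
\end{align}
Say that $[p,q]$ \emph{has rank $j$} if there is a $j$-dimensional subspace $U$ such that
\[
|\bu|_{\bx^k}\ge\Lambda D[p,q]\,\|\bu\|\qquad\text{for all }\bu\in U\text{ and }p\le k\le q.
\]
Every segment has rank $0$, and having rank $j$ passes to subsegments. Let $K_j$ be the least number $K\ge1$ such that $D[p,q]^2\le K\omega[p,q]$ for all segments of rank $j$. It is finite because there are finitely many segments. We claim that
\begin{align}\label{recursion}
K_n=1,\qquad K_j\le(16M\Lambda)^2K_{j+1}\quad(0\le j<n).
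\end{align}
This gives $D[0,m]^2\le2W(16M\Lambda)^{2n}$, which is (\ref{diamineq}).

Fix $j\le n$ with $K_j>1$. Take a segment $[p,q]$ of rank $j$, with subspace $U$, whose diameter $D>0$ satisfies $D^2=K_j\omega[p,q]$. Passing to a subsegment, we may assume $D=\|\bx^q-\bx^p\|$. Put $\be=(\bx^q-\bx^p)/D$.

\medskip
\noindent\emph{Step 1: the direction $\be$ has small seminorm.}
Let $\bv$ be $c$-admissible and write $\bv_k=\bv(\bx^k)$. For $[r,s]\subset[p,q]$, put
\[
A[r,s]=\sum_{k=r}^{s-1}(\bv_k-\bv_r)^\top(\bx^{k+1}-\bx^k).
\]
A subdivision argument in the manner of Young \cite{Young} shows that, for integers $i\ge0$,
\begin{align}\label{young}
\omega[r,s]\le2^i\mu^2\quad\Longrightarrow\quad|A[r,s]|\le(2iK_j+1)\,\omega[r,s].
\end{align}
For $i=0$, we have $|A[r,s]|\le(\sum_{k=r}^{s-1}w_k)^2\le\omega[r,s]^2/\mu^2\le\omega[r,s]$. For $i\ge1$ and $r<s$, choose $k\in[r,s-1]$ such that both $\omega[r,k]$ and $\omega[k+1,s]$ are at most $\omega[r,s]/2$. Then
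\[
A[r,s]=A[r,k]+A[k+1,s]+(\bv_k-\bv_r)^\top(\bx^{k+1}-\bx^k)+(\bv_{k+1}-\bv_r)^\top(\bx^s-\bx^{k+1}).
\]
Each of the last two terms is at most $D[r,s]^2\le K_j\omega[r,s]$ in absolute value. Induction on $i$ proves (\ref{young}).

Admissibility gives $|\bv_k^\top(\bx^{k+1}-\bx^k)|\le h_k|f(\bx^k)-c|$. Using (\ref{young}) with $i=J$, we obtain
\[
D\,\bv_p^\top\be=\sum_{k=p}^{q-1}\bv_k^\top(\bx^{k+1}-\bx^k)-A[p,q]\le(2JK_j+2)\,\omega[p,q]\le(2J+2)D^2.
\]
Taking the supremum over $\bv$ and applying (\ref{seminorm}) gives
\begin{align}\label{small}
|\be|_{\bx^k}\le(2J+3)D\le5JD\qquad(p\le k\le q).
\end{align}
Since $5J<\Lambda$, we have $\be\notin U$. Thus $j<n$, which proves $K_n=1$.

\medskip
\noindent\emph{Step 2: at some iterate, the seminorm is large on $U+\R\be$.}
Put $\rho=D/(16M\Lambda)$. If a step of the segment is longer than $\rho$, then $\rho^2\le\omega[p,q]$, and (\ref{recursion}) follows. Assume therefore that all its steps have length at most $\rho$.

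The numbers $\be^\top(\bx^k-\bx^p)$ go from $0$ to $D$ in increments smaller than $D/M$. One of them lies in the interval given by Lemma \ref{fields} for $\bz=\bx^p$. Fix this index $k$, and a field $\bv$ that satisfies (\ref{good}) at $\bx^k$.

Let $\bu=\alpha\be+\bu'$ be a unit vector, with $\bu'\in U$. If $\|\bu'\|\le1/(4M)$, then $|\alpha|\ge3/4$. Testing with $\pm\bv$ gives
\[
|\bu|_{\bx^k}\ge|\alpha|\frac DM-D\|\bu'\|\ge\frac{D}{2M}.
\]
If $\|\bu'\|>1/(4M)$, then $|\alpha|\le1+\|\bu'\|\le5M\|\bu'\|$. By (\ref{small}),
\[
|\bu|_{\bx^k}\ge|\bu'|_{\bx^k}-|\alpha|\,|\be|_{\bx^k}\ge(\Lambda-25MJ)D\|\bu'\|\ge\frac{D}{2M}.
\]

\medskip
\noindent\emph{Step 3: a subsegment of rank $j+1$.}
One of $\bx^p$ and $\bx^q$ is at distance at least $D/2$ from $\bx^k$. Follow the indices from $k$ toward that endpoint, and stop at the first iterate outside $B(\bx^k,\rho)$. This subsegment lies in $B(\bx^k,2\rho)$ and has diameter in $(\rho,4\rho]$.

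By Step 2 and (\ref{seminorm}), every unit vector of $U+\R\be$ has seminorm at least $D/(2M)-2\rho\ge4\Lambda\rho$ at each point of the subsegment. The subsegment therefore has rank $j+1$. Hence $\rho^2\le K_{j+1}\omega[p,q]=K_{j+1}D^2/K_j$, which is (\ref{recursion}).
\end{proof}

\section{Proof of Theorem \ref{tame}(i)}\label{appB}

Let $\cB=B(\bar\bx,1)$, and let $G\ge1$ be a Lipschitz constant of $f$ on $B(\bar\bx,3)$. We need a version of the nonsmooth {\L}ojasiewicz inequality \cite{BDLS} for the Goldstein sub-differential \cite{Goldstein}, with radius proportional to the gap in function value.

\begin{lem}\label{loj}
There are $\theta,\delta_0\in(0,1)$ with the following property. If $\bx\in\cB$ and $r=f(\bx)-f(\bar\bx)\in(0,\delta_0]$, then every convex combination of sub-gradients at points of $B(\bx,r/(4G))$ has norm at least $r^\theta$.
\end{lem}
\begin{proof}
If $f\le f(\bar\bx)$ on $\cB$, there is nothing to prove. Otherwise every small $r>0$ occurs as a gap. Let $\sigma(r)$ be the least norm of such a combination, over all $\bx\in\cB$ with gap $r$. It is attained, by Carath\'eodory's theorem and compactness. By (T2), choose definably a minimizing point $\bx(r)$, together with $n+1$ points $\by_i(r)$, sub-gradients $\bg_i(r)\in\partial f(\by_i(r))$ and their weights.

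If $\phi$ is definable and $\phi(0+)=0$, then $\phi'(r)$ has a limit in $[-\infty,\infty]$ as $r\downarrow0$, and $\phi(r)/r$ has the same limit. We have $\|\by_i-\bx\|\le r/(4G)$ and $3r/4\le f(\by_i)-f(\bar\bx)\le5r/4$. Consequently,
\[
\|\by_i'-\bx'\|\le\frac1{4G}+o(1),\qquad (f\circ\by_i)'\ge\frac34-o(1).
\]
By (T4), $\bg_i^\top\bx'=(f\circ\by_i)'-\bg_i^\top(\by_i'-\bx')\ge1/4$ for almost every small $r$. By (T1), this holds for every small $r$. Averaging gives $\sigma(r)\|\bx'(r)\|\ge1/4$.

Each coordinate $\xi$ of $\bx(r)$ is bounded. By (T1) and (T3), there is $\nu\in(0,1)$ such that $|\xi(r)-\xi(0+)|\le r^\nu$ near zero for all coordinates. There, $\xi'$ is monotone and of constant sign. Integrating over $[r/2,r]$ or $[r,3r/2]$ gives $|\xi'(r)|\le Cr^{\nu-1}$. Thus $\sigma(r)\ge r^{1-\nu}/C'$, and we may take $\theta=1-\nu/2$.
\end{proof}

By (\ref{lower}), the gaps $\Delta_k$ are positive and decrease to zero. For $0<\delta\le\delta_0$, call $[p,q]$ a \emph{$\delta$-stretch} if $\bx^k\in\cB$ and $\delta/2<\Delta_k\le\delta$ for $p\le k\le q$. Put
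\[
\rho=\frac{\delta}{8G},\qquad \sigma=(\delta/2)^\theta,\qquad P=\log^{2n}(1/\delta).
\]
Constants $C$ may change between occurrences, but do not depend on $\delta$ or on the stretch. We decrease $\delta_0$ as needed. In particular, since $\theta<1$, we may assume $2\rho/\sigma\le1$ and $P\ge1$.

\medskip
\noindent\emph{Step 1: the total step-size of a stretch.}
Cut a $\delta$-stretch $[p,q]$ into consecutive pieces. A piece that starts at $i$ ends at the first $j\in(i,q]$ with $\|\bx^j-\bx^i\|>\rho$, or at $j=q$ if there is none. For such a piece, write $T'=\sum_{k=i}^{j-1}h_k$ and $\delta'=\Delta_i-\Delta_j$.

The vector $(\bx^i-\bx^j)/T'$ is a convex combination of sub-gradients at points of $B(\bx^i,\rho)$. Lemma \ref{loj} gives
\[
\sigma T'\le\|\bx^j-\bx^i\|\le\rho+w_{j-1}.
\]
A final piece that does not leave its ball has $T'\le\rho/\sigma\le1$. For every other piece, we claim that
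\begin{align}\label{piece}
\sigma\rho\,T'\le CP\delta'.
\end{align}
If $w_{j-1}\ge\rho$, then $\sigma\rho T'\le2w_{j-1}^2\le2\delta'/a$, as required. If $w_{j-1}<\rho$, then $T'\le2\rho/\sigma\le1$, so the piece has length at most $G$. Apply Theorem \ref{diam} to it with $c=f(\bx^j)$ and $W=(1+1/a)\delta'+\rho^3$. This gives
\[
\rho^2\le CP(\delta'+\rho^3).
\]
For small $\delta_0$, we have $CP\rho\le1/2$. Hence $\sigma\rho T'\le2\rho^2\le4CP\delta'$, which proves (\ref{piece}).

The decreases $\delta'$ add up to at most $\delta$. Therefore
\begin{align}\label{time}
\sum_{k=p}^{q-1}h_k\le1+\frac{CP\delta}{\sigma\rho}\le CP\delta^{-\theta}.
\end{align}

\medskip
\noindent\emph{Step 2: the diameter of a stretch.}
By (\ref{lower}) and (\ref{time}), Theorem \ref{diam} applies to the whole stretch with $c=f(\bar\bx)$ and $W=CP\delta^{1-\theta}$. The length of the stretch is at most $CGP\delta^{-\theta}$. Its diameter is therefore at most $CP\delta^{(1-\theta)/2}$.

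The step that follows the stretch has $w_q\le\sqrt{\delta/a}$ by (\ref{lower}), and $h_q\le w_q/\sigma$ by Lemma \ref{loj}. Fix $\beta\in(\theta,1)$ and put $\alpha=(1-\beta)/2$. Absorbing the logarithms, we obtain
\begin{align}\label{stretch}
\|\bx^{q+1}-\bx^p\|\le C\delta^{\alpha},\qquad \sum_{k=p}^{q}h_k\le C\delta^{-\beta}.
\end{align}

\medskip
\noindent\emph{Step 3: summation over stretches.}
Suppose that $\Delta_k\le\delta_0$ and $\bx^k,\dots,\bx^m\in\cB$. Since the gaps decrease, $[k,m]$ splits into stretches, with at most one for each $\delta=2^{-i}\Delta_k$, $i\ge0$. Summing the first bound in (\ref{stretch}) gives a constant $C_*$ such that
\begin{align}\label{cauchy}
\|\bx^{m+1}-\bx^k\|\le C_*\Delta_k^\alpha.
\end{align}
As $\bar\bx$ is a cluster point, there is $p$ with $\Delta_p\le\delta_0$ and $\|\bx^p-\bar\bx\|+C_*\Delta_p^\alpha\le1$. By induction and (\ref{cauchy}), all later iterates lie in $\cB$. Hence (\ref{cauchy}) holds for all $m\ge k\ge p$. The sequence is Cauchy, its limit is $\bar\bx$, and $\|\bx^k-\bar\bx\|\le C_*\Delta_k^\alpha$ for $k\ge p$.

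Finally, the stretches that cover $[p,k-1]$ all have $\delta\ge\Delta_k$. Summing the second bound in (\ref{stretch}) gives $T_k-T_p\le C\Delta_k^{-\beta}$. Enlarging $C$ to account for the first $p$ iterates proves (\ref{tamerate}). \qed

\end{document}
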